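# Not Knowing the Horizon is Costly: Settling Parameter-Free Regret in the Adversarial Stochastic Shortest Path

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the Stochastic Shortest Path (SSP) problem with known transitions and adversarial costs. Its minimax regret over $K$ episodes is $\tilde\Theta(\sqrt{DT_\star K})$ with full information and $\tilde\Theta(\sqrt{SADT_\star K})$ with bandit feedback. Here $D$ is the diameter, $SA$ is the number of state-action pairs, and $T_\star$ is the hitting time of the best policy in hindsight. Without prior knowledge of $T_\star$, only the first rate has been attained, and only in expectation. Chen, Luo and Wei (2021a) left the other cases open.

We show that the minimax rate is unattainable in all of them, and we determine the best possible trade-off up to logarithmic factors. With bandit feedback, regret $\rho$ on instances with $T_\star=D$ forces regret of order $\min\{DK,\,SADTK/\rho\}$ on instances with $T_\star\le T$. With full information and confidence $1-\delta$, it forces $\min\{DK,\,DTK/\rho,\,\sqrt{DTK/\delta}\}$. We give algorithms matching both bounds.

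The same argument shows that "impossible tuning" for the expert problem cannot hold with high probability, as conjectured by Chen, Luo and Wei (2021b).

## 1 Introduction

In the Stochastic Shortest Path (SSP) problem, an agent must reach a goal state at the smallest total cost. In its adversarial version (Rosenberg and Mansour, 2021), the costs change arbitrarily between episodes, as travel times do in a road network. No horizon is given. Its role is played by the hitting time $T_\star$ of the best policy in hindsight. Since $T_\star$ depends on future costs, even a learner that knows the transitions cannot compute it.

For known transitions, Chen et al. (2021a) proved that the minimax regret is $\tilde\Theta(\sqrt{DT_\star K})$ with full information and $\tilde\Theta(\sqrt{SADT_\star K})$ with bandit feedback. Their algorithms take a bound on $T_\star$ as input, with one exception: under full information, they attain the optimal *expected* regret without it. They ask whether this input can also be removed under bandit feedback, and for guarantees that hold with high probability.

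There is reason for optimism, since under stochastic costs near-optimal regret requires no prior knowledge (Tarbouriech et al., 2021). On the other hand, Chen et al. (2023) showed that the *sample complexity* of SSP cannot adapt to $T_\star$. Their idea is to place a fast optimal action next to slow actions that are slightly worse. The learner must rule out that some slow action is slightly better, and the price of doing so is set by the hitting time of the slow actions. They note that regret under stochastic costs escapes this obstacle. We ask whether regret under adversarial costs does.

> *Question 1: With bandit feedback, can the minimax regret be attained without knowing $T_\star$?*

The answer is no. An algorithm that is optimal when $T_\star=D$ suffers regret $\tilde\Omega(\min\{DK,\,T\sqrt{SAK}\})$ on some instance with $T_\star\le T$. The dependency on the hitting time thus becomes linear. We prove a full trade-off between the two kinds of instances and match it with a finite-horizon reduction whose only tuning parameter is the horizon.

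With full information, the slow actions can be evaluated without playing them, so the obstacle seems to disappear.

> *Question 2: With full information, can the minimax regret be attained with high probability without knowing $T_\star$?*

The answer is again no. We construct costs for which the learner's realized excess cost is proportional to the log-likelihood ratio that a bandit learner would compute. A high-probability guarantee caps this ratio, and the trade-off returns. Against oblivious adversaries, the only way around it is to pay a factor $1/\sqrt\delta$, and we give an algorithm that pays this factor up to logarithms. Table 1 summarizes the results.

Finally, our lower bound also applies to prediction with two experts. It proves the conjecture of Chen et al. (2021b) that their expert-dependent second-order bound has no high-probability version (Appendix F). Related work is discussed in Appendix A.

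| Feedback | Guarantee | Regret when $T_\star\le T$ | Lower bound | Upper bound |
|---|---|---|---|---|
| Full | expected | $\sqrt{DTK}$ | Chen et al. (2021a) | Chen et al. (2021a) |
| Bandit | expected, or inverse-polynomial $\delta$ | $\min\{DK,\ SADTK/\rho\}$ | Theorem 1 | Theorem 3 |
| Full | probability $1-\delta$, adaptive adversary | $\min\{DK,\ DTK/\rho\}$ | Theorem 4 | Theorem 5 |
| Full | probability $1-\delta$, oblivious adversary | $\min\{DK,\ DTK/\rho,\ \sqrt{DTK/\delta}\}$ | Theorem 4 | Theorem 6 |

**Table 1:** Best achievable regret for an algorithm whose regret is at most $\rho$ whenever $T_\star=D$. Let $d=SA$ for bandit feedback and $d=1$ for full information. The table covers the nontrivial range $D\sqrt{dK}\le\rho\le\sqrt{dDTK}\le DK$, with $\delta$ below a universal constant. Constants and logarithmic factors are omitted.

## 2 Preliminaries

We use the model of Chen et al. (2021a). An SSP instance has a finite state space $\mathcal S$, an initial state $s_0$, a goal $g\notin\mathcal S$, a finite action set at each state, and a transition function. The learner knows all of these. We write $\mathcal X$ for the set of state-action pairs and $SA=|\mathcal X|$.

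Let $T^\pi(s)$ be the expected number of steps that policy $\pi$ takes to reach $g$ from $s$. A policy is *proper* if this is finite for every $s$, and we assume that one exists. For any nonnegative cost function, some deterministic stationary proper policy is optimal among proper policies from all states simultaneously (Bertsekas and Yu, 2013). For unit costs we call it the *fast policy* $\pi^f$. The diameter is $D=\max_sT^{\pi^f}(s)$.

**Learning objective.** There are $K\ge2$ episodes. Before episode $k$, the adversary chooses $c_k\in[0,1]^{\mathcal X}$. An *oblivious* adversary fixes the whole sequence in advance, while an *adaptive* one may use the earlier episodes. The learner starts at $s_0$, acts until it reaches $g$, and accumulates cost $C_k$. After the episode, it observes all of $c_k$ (*full information*) or only its values at the visited pairs (*bandit feedback*).

Let $V_k^\pi(s)$ be the expected cost of $\pi$ from $s$ under $c_k$. Let $\pi^\star$ be an optimal policy in the above sense for the cost $\sum_kc_k$, with ties broken arbitrarily. We define
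$$T_\star=T^{\pi^\star}(s_0),\qquad V_\star=\sum_{k=1}^KV_k^{\pi^\star}(s_0),\qquad R_K=\sum_{k=1}^KC_k-V_\star .$$

**Other notation.** We write $[n]=\{1,\dots,n\}$. The notation $\tilde O(\cdot)$ hides logarithmic factors, including those in $1/\delta$. The expectation $\mathbb E_k$ is conditional on the first $k-1$ episodes and on $c_k$. The Bregman divergence of $\psi$ is $\mathcal B_\psi$.

## 3 Lower Bound with Bandit Feedback

We first show that small regret on instances with a fast optimal policy has to be paid for on the others.

**Theorem 1.** *For any integers $N\ge1$ and $T\ge D\ge2$, there is an SSP with $SA=3N+2$ and diameter $D$, in which every policy has hitting time at most $T$, such that the following holds for every even $K$ and every $\rho>0$. If an algorithm with bandit feedback has $\mathbb E[R_K]\le\rho$ on every cost sequence with $T_\star=D$, then on some cost sequence*
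$$\mathbb E[R_K]=\Omega\left(\min\left\{DK,\ \frac{SADTK}{\rho}\right\}\right).$$

The proof is in Appendix B. It also covers guarantees that hold with probability $1-\delta$ for $\delta\le(KT)^{-2}$.

**Dependency on $T$.** The minimax rate for $T_\star=D$ is $\rho=\tilde\Theta(D\sqrt{SAK})$. For this $\rho$, the theorem gives $\tilde\Omega(\min\{DK,\,T\sqrt{SAK}\})$. The regret is therefore nearly linear in $K$ once $T\ge D\sqrt{K/(SA)}$. At that threshold, a learner that knows $T_\star$ has regret growing only as $K^{3/4}$.

**Lower-order terms.** Fix $D$ and $SA$, and let $\kappa<1$. Taking $T=K^\varepsilon$ for a small $\varepsilon>0$ rules out every bound of the form $\tilde O(T_\star^\kappa\sqrt K)+\mathrm{poly}(T_\star)$. The loss cannot be moved into an additive term.

**Proof Sketch.** We combine the fast and slow actions of Chen et al. (2023) with the Bernoulli costs of Chen et al. (2021a). One route takes $D$ steps, and $N$ routes take $T$ steps. All cost about $D/2$ on average. The per-step cost of a slow route is drawn once per episode, so its total cost has variance of order $DT$.

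Suppose that every slow route is worse than the fast one by $\Delta$. The learner can then try some slow route only $\rho/(N\Delta)$ times. Detecting that this route is instead better by $\Delta$ takes about $DT/\Delta^2$ tries. For $\Delta\approx NDT/\rho$ the improvement goes unnoticed, and the regret is of order $\Delta K$.

## 4 Algorithm with Bandit Feedback

Fix an integer horizon $H\ge2D$. In each episode, the learner runs a finite-horizon policy for at most $H$ steps. If it has not reached $g$, it then follows $\pi^f$. This fallback plays the role of the fixed-cost terminal action of Chen et al. (2023). We price it at $2D$ and spread that price over the $H$ steps. Following Chen et al. (2021a), we also give more weight to later steps. Define
$$\bar c_k(x)=c_k(x)+\frac{2D}{H}\in[0,2],\qquad w_h=1+\frac{\min\{h,H\}}{H}\in[1,2].$$
Let $x_h$ be the pair played at step $h$. All sums over $h$ stop when the goal is reached. For episode $k$, set
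$$\bar C_k=\sum_{h\le H}\bar c_k(x_h),\qquad Y_k=\sum_{h\le H}w_h\bar c_k(x_h).$$
For a set $I$ of episodes, our benchmark is
$$F_H(I)=\min_\pi\sum_{k\in I}\mathbb E_\pi\Big[\sum_{h\ge1}w_h\bar c_k(x_h)\Big],$$
where $\pi$ ranges over all policies started at $s_0$. We have $F_H(\varnothing)=0$. Otherwise this is an SSP planning problem with positive costs on $\mathcal S\times[H]$, so the minimum is attained.

**Lemma 2.** *The reduction has the following properties.*

1. *With probability at least $1-\delta$, $\sum_kC_k\le\sum_k\bar C_k+2D\ln(1/\delta)$. Also, $\mathbb E\sum_kC_k\le\mathbb E\sum_k\bar C_k$.*
2. *On every trajectory, $Y_k-\bar C_k\ge\bar C_k^2/(4H)\ge Y_k^2/(16H)$.*
3. *$F_H([K])\le V_\star+5DK\min\{1,T_\star/H\}$.*

By the second property, the weights pay for second-order terms at a learning rate of order $1/H$. By the third, they cost the comparator only $O(DT_\star K/H)$. Neither requires knowing $T_\star$.

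Let $\mathcal Q$ be the polytope of $H$-step occupancy measures $q(x,h)=\Pr(x_h=x)$. Let $\Phi$ be its image under the map $\phi(x)=\sum_hw_hq(x,h)$. Each point of either set is realized by a randomized Markov policy. In both sets we drop the coordinates that vanish identically.

Let $\bar\phi(x)=\max_{\phi\in\Phi}\phi(x)$, and let $\phi^\circ$ be the average of one maximizer for each $x$. The algorithm works on $\Phi'=(1-1/K)\Phi+\phi^\circ/K$, whose points satisfy
$$\bar\phi(x)/(SAK)\le\phi(x)\le\bar\phi(x).\tag{1}$$

> **Algorithm 1: Fixed Horizon with Bandit Feedback**
>
> **Input:** horizon $H\ge2D$ and confidence $\delta\in(0,1)$.
>
> **Define:** $\iota=2\ln(2SAK/\delta)$, $\gamma=1/(16H)$, $\beta=2\iota/\gamma$, $\eta=1/(2\beta)$, and $\psi(\phi)=-\eta^{-1}\sum_x\ln\phi(x)$.
>
> **Initialize:** $\phi_1=\arg\min_{\Phi'}\psi$ and $m_0(x)=\infty$.
>
> For $k=1,\dots,K$:
> 1. Run a policy realizing $\phi_k$ for at most $H$ steps, then follow $\pi^f$.
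> 2. Set $Y_k(x)=\bar c_k(x)\sum_{h\le H}w_h\mathbb I\{x_h=x\}$ and $\hat c_k(x)=\dfrac{\ln(1+\gamma Y_k(x))}{\gamma\,\phi_k(x)}$.
> 3. Set $m_k(x)=\min\{m_{k-1}(x),\phi_k(x)\}$ and $b_k(x)=\beta/m_k(x)-\beta/m_{k-1}(x)$.
> 4. Update $\phi_{k+1}=\arg\min_{\phi\in\Phi'}\langle\phi,\hat c_k-b_k\rangle+\mathcal B_\psi(\phi,\phi_k)$.

The logarithm in Step 2 limits how much the costs can be overestimated. The bonus $b_k$ cancels the overestimation that remains.

**Theorem 3.** *Against any adaptive adversary, Algorithm 1 ensures with probability at least $1-\delta$ that*
$$R_K\le120\,SAH\iota^2+5\min\{DK,\ DT_\star K/H\}.$$
*For an oblivious adversary and $\delta=1/K$, the same bound holds for $\mathbb E[R_K]$.*

Appendix C proves Lemma 2 and Theorem 3. For $\rho$ in the range of Table 1, take $H$ of order $\rho/(SA)$. The regret is then $\tilde O(\rho)$ when $T_\star=D$, and it matches Theorem 1 for all $T$ in that range simultaneously.

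## 5 Lower Bounds with Full Information

With full information, the expected regret can adapt to $T_\star$. We now show that the realized regret cannot do so with logarithmic dependency on $1/\delta$, even in a deterministic graph.

**Theorem 4.** *For any integers $T\ge D\ge2$, there is a deterministic SSP with $O(T)$ states and diameter $D$, whose optimal policies always include one with hitting time at most $T$, such that the following holds. Let $K\ge10^4\,T/D$ be even, let $0<\rho\le\sqrt{DTK}/200$, and consider any algorithm with full information.*

1. *Let $\delta\le10^{-7}$. Suppose that $\Pr(R_K>\rho)\le\delta$ on every fixed cost sequence with $T_\star=D$. Then on some fixed sequence with $T_\star\le T$, with probability more than $1/20$,*
$$R_K\ge\frac1{800}\min\left\{DK,\ \frac{DTK}{\rho},\ \sqrt{\frac{DTK}{\delta}}\right\}.$$
2. *Suppose that $\Pr(R_K>\rho)\le1/100$ against every adaptive adversary that always produces $T_\star=D$. Then the same conclusion holds without the third term in the minimum.*

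The proof is in Appendix D.

**Dependency on $\delta$.** For $\delta\le1/K$, the third term is at least $DK$ and plays no role. Bounds that are polylogarithmic in $1/\delta$ therefore obey the trade-off of Theorem 1, with $SA$ replaced by $1$. Against adaptive adversaries, this trade-off already holds at constant confidence.

**Proof Sketch.** Let the fast route cost $a=D/2$, and let the slow route cost $y_k\in\{0,T\}$. Let $X_t$ be the sum of $y_k-a$ over the episodes up to $t$ in which the learner takes the slow route. At any time in the first half of the game, the adversary can make the fast route free and thereby optimal. The learner is then left with regret at least $X_t$, so it must keep $X_t\le\rho$.

We draw the $y_k$ independently with $\mathbb Ee^{\theta(y_k-a)}=1$, where $\theta\approx1/\rho$. The slow route is then better by about $\theta DT$ per episode. Moreover, $e^{\theta X_t}$ is the likelihood ratio, on the episodes actually played, of an alternative in which the slow route is worse. It has mean one and must stay bounded, so with constant probability it does not become small. On that event the learner gains almost nothing from the slow route, even after it has learned that this route is better.

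An oblivious adversary must guess when to intervene. Since $X_t$ moves slowly, about $\theta^2DTK$ guesses suffice, which explains the third term.

## 6 Algorithms with Full Information

We keep the reduction of Section 4 and use an entropy regularizer whose learning rate grows with the step index.

> **Algorithm 2: Fixed Horizon with Full Information**
>
> **Input:** horizon $H\ge2D$.
>
> **Initialize:** $q_1=\arg\min_{\mathcal Q}\psi$, where $\psi(q)=\sum_{h\le H}\frac{8H}{h}\sum_xq(x,h)\ln q(x,h)$.
>
> For $k=1,2,\dots$:
> 1. Run a policy realizing $q_k$ for at most $H$ steps, then follow $\pi^f$.
> 2. Update $q_{k+1}=\arg\min_{q\in\mathcal Q}\sum_{x,h}q(x,h)w_h\bar c_k(x)+\mathcal B_\psi(q,q_k)$.

**Theorem 5.** *Against any adaptive adversary and for any fixed number $K\ge1$ of episodes, Algorithm 2 ensures with probability at least $1-\delta$ that*
$$\sum_{k=1}^KC_k\le F_H([K])+H\big(8(1+\ln H)\ln(SA+1)+9\ln(2/\delta)\big).$$
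*In particular, $R_K\le\tilde O(H)+5\min\{DK,\ DT_\star K/H\}$.*

With $H$ of order $\rho$, this matches the second part of Theorem 4.

To match the first part, we let the horizon grow. Moving to a larger horizon $H_j$ risks a loss of $\tilde O(H_j)$, which is too much if the optimal policy turns out to be fast. We therefore move only when the benchmark for $H_j$ leads the shorter ones by a random threshold. An oblivious adversary is unlikely to end this lead just after the threshold is crossed. The learner then earns enough from the further growth of the lead to cover the risk, and it keeps those earnings by restarting.

> **Algorithm 3: Growing Horizon**
>
> **Input:** initial horizon $H\ge2D$ and confidence $\delta\in(0,1)$.
>
> **Define:** $J=\lceil\log_2K\rceil$. For $0\le j\le J$, let $H_j=2^jH$, $F_j(t)=F_{H_j}([t])$, and
> $$M_j=H_j\big(8(1+\ln H_J)\ln(SA+1)+9\ln((8J+4)/\delta)\big).$$
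> Let $W_0=0$. For $j\in[J]$, let $W_j=10JM_j/\delta$ and define the *lead*
> $$L_j(t)=\min_{i<j}\{F_i(t)+2W_i\}-F_j(t).$$
>
> **Initialize:** for each $j\in[J]$, draw $U_j$ uniformly from $(0,W_j]$. Let $\sigma_j$ be the first $t$ with $L_j(t)\ge U_j$, and $\sigma_j'$ the first $t$ with $L_j(t)\ge U_j+5M_j$.
>
> For $k=1,\dots,K$:
> 1. Let the *level* $j$ be the largest index with $\sigma_j<k$, or $0$ if there is none.
> 2. If $k=1$, the level has just changed, or $j\ge1$ and $k=\sigma_j'+1$, start a fresh copy of Algorithm 2 with horizon $H_j$.
> 3. Play episode $k$ with the current copy.

**Theorem 6.** *Against any oblivious adversary, Algorithm 3 ensures with probability at least $1-\delta$ that*
$$R_K=\tilde O\left(H+\min\left\{DK,\ \frac{DT_\star K}{H},\ \sqrt{\frac{DT_\star K}{\delta}}\right\}\right).$$

With $H=\lceil2D\rceil$, this gives regret $\tilde O(\sqrt{DT_\star K/\delta}+D)$ without any prior knowledge. Our results also determine the factor that is lost by not knowing $T_\star$.

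**Corollary 7.** *Let $\alpha\ge1$ be the smallest factor for which one algorithm has regret at most $\alpha\sqrt{dDT_\star K}$ on all instances with $T_\star\ge D$, where $d$ is as in Table 1 and $K\ge d$. Up to constants and logarithmic factors:*

- *$\alpha=(K/(SA))^{1/6}$ for expected regret with bandit feedback;*
- *$\alpha=\min\{K^{1/6},\delta^{-1/2}\}$ with full information, oblivious adversaries, and failure probability $\delta\le10^{-7}$.*

The results of this section are proved in Appendix E.

## 7 Conclusion

We determined, up to logarithmic factors, the cost of not knowing the hitting time in adversarial SSP with known transitions. Adaptation is free for the expected regret under full information. It has a polynomial price under bandit feedback, and under full information with high probability. The lower bounds also apply when the transitions are unknown, but our algorithms do not, and we leave the trade-off in that setting open. Our lower bounds use the standard protocol in which costs are revealed after the episode, and they make no claim about earlier feedback.

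## Appendix A. Related Work

Rosenberg and Mansour (2021) introduced adversarial SSP, and Chen et al. (2021a) found its minimax rates for known transitions. Later work treats unknown transitions (Chen and Luo, 2021; Chen et al., 2022) and sparse costs (Johnson et al., 2025). In finite-horizon adversarial MDPs (see Li and Tsuchiya, 2026, for recent rates), the horizon is given and our question does not arise. Zamir et al. (2026) study how prior knowledge affects the lower-order terms of average-reward regret.

Product-form trade-offs are known for bandits with a favored arm (Lattimore, 2015), for model selection (Marinov and Zimmert, 2021), and for unknown reward ranges (Hadiji and Stoltz, 2023). The change of measure in Theorem 1 is of this type, applied to the fast and slow actions of Chen et al. (2023). These arguments rely on missing feedback and do not give Theorem 4. With full information, regret can adapt to the comparator's scale in expectation (Foster et al., 2017; Bubeck et al., 2019; Chen et al., 2021b). The exponential martingale in Theorem 4 is the classical one from ruin theory and sequential testing.

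Our algorithms reuse several known tools. Mirror descent on occupancy measures is due to Zimin and Neu (2013). The switch to the fast policy, the step weights, and the log-barrier on aggregated occupancies come from Chen et al. (2021a). Weighted entropy is used by Bubeck et al. (2019). Cancelling the comparator's estimation error with a negative term is due to Lee et al. (2020), and we implement it with a bonus in the manner of Foster et al. (2020). The logarithmic estimator is related to the analysis of implicit exploration (Neu, 2015). The random threshold is in the spirit of Kalai and Vempala (2005).

## Appendix B. Omitted Details in Section 3

### B.1 Proof of Theorem 1

**The instance.** Let $T_0=D-1$, $T_1=T-1$, and $n=K/2$. The states are $s_0,u_0,\dots,u_N$. At $s_0$, action $i\in\{0,\dots,N\}$ moves to $u_i$ and always costs $0$. Every $u_i$ has a *fast* action that reaches $g$ with probability $1/T_0$. For $i\ge1$, it also has a *slow* action that reaches $g$ with probability $1/T_1$. Otherwise both actions stay at $u_i$. Thus $SA=3N+2$, the diameter is $D$, and all hitting times are at most $T$.

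**The costs.** Set
$$\Delta=\min\left\{\frac{T_0}4,\ \frac{NT_0T_1}{256\rho}\right\},\qquad p_\pm=\frac{T_0/2\pm\Delta}{T_1}.$$
In episodes $k\le n$, the fast action costs $1/2$ at $u_0$ and $1$ elsewhere. The slow action at $u_i$ has a Bernoulli$(p_i)$ cost, drawn independently for each $i$ and $k$. We use the following distributions.

- Under $P_0$, all $p_i=p_+$. After episode $n$, the cost is $0$ at $u_0$ and $1$ for both actions at every other $u_i$.
- Under $P_z$, for $z\in[N]$, we have $p_z=p_-$ and $p_i=p_+$ otherwise. After episode $n$, all costs are $0$.

Under $P_0$, the route through $u_0$ has total cost $nT_0/2$, and every other route costs at least $nT_0$. Hence $T_\star=D$ for every sequence in the support, and $\mathbb E_{P_0}[R_K]\le\rho$.

**Regret in terms of visits.** Suppose that the learner enters $u_i$, $i\ge1$, in an episode $k\le n$. Let $v_0$ and $v_1$ be the expected numbers of fast and slow actions it takes there. It reaches the goal exactly once, so $v_0/T_0+v_1/T_1=1$. Its behavior is independent of $c_k$, so its expected cost is $v_0+p_iv_1$. This is a convex combination of $T_0$ and $p_iT_1\le T_0$, and is therefore at least $p_iT_1$.

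Let $n_i$ count the episodes $k\le n$ that enter $u_i$. Compare with the route through $u_0$ under $P_0$, and with the slow action at $u_z$ under $P_z$. This gives
$$\mathbb E_{P_0}[R_K]\ge\Delta\sum_{i=1}^N\mathbb E_{P_0}[n_i],\qquad\mathbb E_{P_z}[R_K]\ge\Delta\big(n-\mathbb E_{P_z}[n_z]\big).\tag{2}$$

**Change of measure.** By (2), some $z$ has $\mathbb E_{P_0}[n_z]\le\rho/(N\Delta)$. Since $T_0/(4T_1)\le p_-\le1/2$,
$$\mathrm{kl}(p_+,p_-)\le\frac{(p_+-p_-)^2}{p_-(1-p_-)}\le\frac{32\Delta^2}{T_0T_1}.$$
The slow cost at $u_z$ can be observed only in episodes that enter $u_z$. By the chain rule, the KL divergence between the laws of the first $n$ episodes under $P_0$ and $P_z$ is at most $32\rho\Delta/(NT_0T_1)\le1/8$. Pinsker's inequality gives $\mathbb E_{P_z}[n_z]\le\mathbb E_{P_0}[n_z]+n/4$.

Adding the two bounds in (2), we obtain $\mathbb E_{P_0}[R_K]+\mathbb E_{P_z}[R_K]\ge3\Delta n/4$. So some fixed sequence has expected regret at least $3\Delta K/16$. The claim follows from $T_0\ge D/2$, $T_1\ge T/2$, and $N\ge SA/5$. ∎

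**Remark.** In this instance, each $C_k$ is stochastically dominated by a geometric variable with mean $T$. Hence $\mathbb E[(\sum_kC_k)^2]\le2K^2T^2$. If $r\ge0$ and $\Pr(R_K>r)\le(KT)^{-2}$, the Cauchy–Schwarz inequality gives $\mathbb E[R_K]\le r+2$. Theorem 1 thus applies to such guarantees, up to an additive constant.

## Appendix C. Omitted Details in Section 4

### C.1 Proof of Lemma 2

**Part 1.** Let $\tau$ be the time that $\pi^f$ takes to reach $g$ from an arbitrary state. For every $m\ge1$,
$$\tau^m\le m!\sum_{1\le t_1\le\dots\le t_m}\mathbb I\{t_m\le\tau\}.$$
Summing over $t_m,t_{m-1},\dots$ in turn and using the Markov property gives $\mathbb E\tau^m\le m!\,D^m$. Hence $\mathbb Ee^{\tau/(2D)}\le2$, and so $\mathbb Ee^{(\tau-2D)/(2D)}\le1$.

If episode $k$ is unfinished after $H$ steps, let $Z_k$ be its remaining length minus $2D$. Otherwise let $Z_k=0$. In an unfinished episode the surcharges in $\bar C_k$ sum to $2D$, so $C_k\le\bar C_k+Z_k$ in both cases. Successive conditioning gives $\mathbb E\exp(\sum_kZ_k/(2D))\le1$. The first claim follows from Markov's inequality, and the second from $\mathbb EZ_k\le0$.

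**Part 2.** Since $\bar c_k\le2$,
$$\bar C_k^2\le2\sum_{h\le H}\bar c_k(x_h)\sum_{h'\le h}\bar c_k(x_{h'})\le4\sum_{h\le H}h\,\bar c_k(x_h)=4H(Y_k-\bar C_k).$$
The second inequality of the claim follows from $Y_k\le2\bar C_k$.

**Part 3.** We have $w_h\bar c_k\le c_k+hc_k/H+4D/H$. Optimality of $\pi^\star$ gives $\sum_kV_k^{\pi^\star}(s)\le\sum_kV_k^{\pi^f}(s)\le DK$ for every $s$. Writing $s_h$ for the state of $x_h$,
$$\sum_k\mathbb E_{\pi^\star}\Big[\sum_hh\,c_k(x_h)\Big]=\mathbb E_{\pi^\star}\Big[\sum_h\sum_kV_k^{\pi^\star}(s_h)\Big]\le DKT_\star .$$
Therefore $F_H([K])\le V_\star+5DKT_\star/H$. Using $\pi^f$ and $w_h\bar c_k\le4$ instead gives $F_H([K])\le4DK$. ∎

### C.2 Proof of Theorem 3

**Estimation error.** Note that $\mathbb E_kY_k(x)=\phi_k(x)\bar c_k(x)$ and $\sum_xY_k(x)=Y_k$. If $0<v\le\phi_k(x)$, Bernoulli's inequality gives
$$\mathbb E_ke^{\gamma v\hat c_k(x)}=\mathbb E_k\big(1+\gamma Y_k(x)\big)^{v/\phi_k(x)}\le1+\gamma v\bar c_k(x)\le e^{\gamma v\bar c_k(x)}.$$
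So for fixed $x$ and $v$, with probability at least $1-e^{-\iota}$,
$$\sum_k\mathbb I\{\phi_k(x)\ge v\}\big(\hat c_k(x)-\bar c_k(x)\big)\le\frac{\iota}{\gamma v}.$$
Take a union bound over all $x$ and all $v=2^{-i}\bar\phi(x)$ with $0\le i\le\lceil\log_2(SAK)\rceil$. There are at most $2(SA)^2K$ choices, so the failure probability is at most $\delta/2$.

By (1), one of these values of $v$ lies in $(m_K(x)/2,\,m_K(x)]$. For that value all the indicators equal one. Hence, for every $x$,
$$\sum_k\big(\hat c_k(x)-\bar c_k(x)\big)\le\frac{\beta}{m_K(x)}=\sum_kb_k(x).\tag{3}$$

**The bonus.** We have $\phi_k(x)b_k(x)=\beta\,(1-m_k(x)/m_{k-1}(x))\in[0,\beta]$. Using $1-r\le\ln(1/r)$ for $k\ge2$, together with (1),
$$\sum_k\langle\phi_k,b_k\rangle\le\beta SA\,(1+\ln(SAK))\le\beta SA\,\iota.\tag{4}$$

**The comparator.** Let $\phi^\star\in\Phi$ correspond to the first $H$ steps of a policy attaining $F_H([K])$. Set $u=(1-1/K)\phi^\star+\phi^\circ/K\in\Phi'$. Since $\langle\phi^\circ,\bar c_k\rangle\le4H$, inequality (3) gives
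$$\sum_k\langle u,\hat c_k-b_k\rangle\le\sum_k\langle u,\bar c_k\rangle\le F_H([K])+4H.\tag{5}$$
Because (3) holds coordinatewise, $u$ may depend on the realized costs.

**Mirror descent.** We have $\eta\phi_k(x)(\hat c_k(x)-b_k(x))\ge-\eta\beta=-1/2$, so Lemma 10 applies. Since $0\le\phi_k(x)\hat c_k(x)\le Y_k(x)$,
$$\eta\sum_x\phi_k(x)^2\big(\hat c_k(x)-b_k(x)\big)^2\le\eta Y_k^2+\tfrac12\langle\phi_k,b_k\rangle .$$
By (1), $\psi(u)-\psi(\phi_1)\le2\beta SA\,\iota$. Combining Lemma 10 with (4) and (5),
$$\sum_k\big(\langle\phi_k,\hat c_k\rangle-\eta Y_k^2\big)\le F_H([K])+4H+\tfrac72\beta SA\,\iota .$$
Next, use $\ln(1+r)\ge r-r^2/2$, the bound $\gamma/2+\eta\le1/(16H)$, and part 2 of Lemma 2:
$$\langle\phi_k,\hat c_k\rangle-\eta Y_k^2\ge Y_k-\frac{Y_k^2}{16H}\ge\bar C_k .$$
Since $\beta=32H\iota$, we conclude that with probability at least $1-\delta/2$,
$$\sum_k\bar C_k\le F_H([K])+116\,SAH\iota^2 .$$
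Part 1 of Lemma 2, with confidence $\delta/2$, and part 3 give the high-probability bound.

For the expectation, note that $\sum_k\bar C_k\le2HK$ always. When $\delta=1/K$, the failure event therefore contributes at most $H$, and Lemma 2 applies again. ∎

## Appendix D. Omitted Details in Section 5

We first isolate the argument for two routes, which we use again in Appendix F.

**Lemma 8.** *Let $0<a\le b/2$, $\rho>0$, and $n\in\mathbb N$. Let $\theta$ satisfy*
$$\frac{50}{\sqrt{abn}}\le\theta\le\min\left\{\frac1b,\frac1{2\rho}\right\}.$$
*Let $y_1,\dots,y_n\in\{0,b\}$ be independent, with $\Pr(y_k=b)=(e^{\theta a}-1)/(e^{\theta b}-1)$. Let $I_k\in\{0,1\}$ depend only on $y_1,\dots,y_{k-1}$ and independent randomness, and put $X_t=\sum_{k\le t}I_k(y_k-a)$. Assume one of the following.*

- *(i) $\Pr(\max_{t\le n}X_t>\rho)\le1/100$.*
- *(ii) $\Pr(X_t>\rho)\le\delta$ for every $t\le n$, where $\delta\le1/100$ and $\theta\le1/(40\sqrt{\delta abn})$.*

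*Then, with probability more than $1/20$,*
$$\sum_{k\le n}y_k<an\qquad\text{and}\qquad\sum_{k\le n}(1-I_k)(a-y_k)\ge\frac{\theta abn}{10}.$$

**Proof.** By construction $\mathbb Ee^{\theta(y_k-a)}=1$, so $e^{\theta X_t}$ is a martingale.

*The drift.* Let $\mu=a-\mathbb Ey_k$ and $\varphi(r)=\int_0^1e^{ru}\,du=(e^r-1)/r$. Then $\mathbb Ey_k=a\,\varphi(\theta a)/\varphi(\theta b)$. For $r\ge0$, the derivative $(\ln\varphi)'(r)$ is the mean of a nondecreasing density on $[0,1]$, so it lies in $[1/2,1]$. Hence
$$e^{-\theta b}\le\varphi(\theta a)/\varphi(\theta b)\le e^{-\theta b/4}.$$
Since $\theta b\le1$, we obtain
$$\theta ab/5\le\mu\le\theta ab,\qquad\mathrm{Var}(y_k)\le b\,\mathbb Ey_k\le ab.\tag{6}$$

*A large excess cost is unlikely.* Let $\nu$ be the first $t$ with $X_t\ge1/\theta$. We claim that $\Pr(\nu\le n)\le0.03$. Under (i), this follows from $1/\theta>\rho$.

Under (ii), let $m=\lceil1/(16\theta^2ab)\rceil$. Call $n$ and the positive multiples of $m$ below it *checkpoints*. Their number is at most $1+16\theta^2abn\le1+1/(100\delta)$.

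Condition on the history up to $\nu\le n$, and let $t$ be the first checkpoint with $t\ge\nu$. Then $t-\nu\le1/(16\theta^2ab)$. By (6), $X_t-X_\nu$ is the sum of a drift of at least $-1/(16\theta)$ and a martingale term with variance at most $1/(16\theta^2)$. By Chebyshev's inequality, the martingale term exceeds $-7/(16\theta)$ with probability at least $1-16/49>2/3$. In that case $X_t>1/(2\theta)\ge\rho$. A union bound over the checkpoints gives
$$\tfrac23\Pr(\nu\le n)\le\delta+\tfrac1{100}\le\tfrac1{50},$$
which proves the claim.

*A large gain is not certain.* On $\{\nu\le n\}$ we have $\theta X_\nu\le1+\theta b\le2$. On the complement we have $\theta X_n<1$. Optional stopping at $\min\{\nu,n\}$ yields
$$1\le0.03\,e^2+e\Pr(X_n>-1/\theta)+e^{-1}.$$
Thus $\Pr(X_n>-1/\theta)\ge0.15$.

*Conclusion.* By (6) and Chebyshev's inequality, with probability at least $15/16$,
$$\sum_k(a-y_k)\ge\frac{\theta abn}5-4\sqrt{abn}\ge0.12\,\theta abn .$$
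This event and $\{X_n>-1/\theta\}$ hold together with probability at least $0.15-1/16>1/20$. The lemma follows, because $\sum_k(1-I_k)(a-y_k)=X_n+\sum_k(a-y_k)$ and $1/\theta\le\theta abn/2500$. ∎

### D.1 Proof of Theorem 4

**The instance.** Two disjoint directed paths lead from $s_0$ to $g$: a *fast path* with $D$ edges and a *slow path* with $T$ edges. Each interior state of the slow path that is more than $D$ edges from $g$ also has an edge into a common *escape path*. Escaping takes $D$ edges in total, counting this first one. Actions are edges. There are $O(T)$ states, the diameter is $D$, and every route from $s_0$ has between $D$ and $T$ edges.

**The costs.** We apply Lemma 8 with $a=D/2$, $b=T$, $n=K/2$, and
$$\theta=\min\left\{\frac1T,\ \frac1{2\rho},\ \frac1{20\sqrt{\delta DTK}}\right\}.$$
In part 2 we omit the last term. Since $abn=DTK/4$, the conditions on $K$, $\rho$, and $\delta$ give $\theta\sqrt{abn}\ge50$.

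In a *regular* episode $k$, fast edges cost $1/2$, escape edges cost $1$, and slow edges cost $y_k/T$. Let $I_k=1$ if the learner traverses the whole slow path. Costs are revealed only after the episode, so $I_k$ has the dependence required by Lemma 8. Moreover,
$$C_k\ge I_ky_k+(1-I_k)a.\tag{7}$$

**Checking the assumption of Lemma 8.** For $t\le n$, the adversary *stops at $t$* by playing $t$ regular episodes and then charging $0$ on fast edges and $1$ on all other edges. The fast path then has total cost at most $nD/2$, and any other route costs at least $nD$. So $T_\star=D$, and (7) gives $R_K\ge X_t$.

In part 1, fix $t$ and average the assumed guarantee over $y_1,\dots,y_t$. This gives $\Pr(X_t>\rho)\le\delta$, which is (ii). In part 2, let the adversary stop at the first $t$ with $X_t>\rho$, or at $n$ if there is none. This gives (i).

**The hard sequence.** Now play $n$ regular episodes, followed by zero costs. Comparing with the slow path and using (7),
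$$R_K\ge\sum_{k\le n}(1-I_k)(a-y_k).$$
By Lemma 8, $R_K\ge\theta DTK/40$ with probability more than $1/20$. The same then holds conditionally on some fixed $y_1,\dots,y_n$. Substituting the value of $\theta$ completes the proof. ∎

## Appendix E. Omitted Details in Section 6

### E.1 Proof of Theorem 5

We apply Lemma 10 with learning rates $h/(8H)$ and losses $w_h\bar c_k(x)$. The comparator $u$ is the $H$-step occupancy measure of a policy attaining $F_H([K])$.

Each layer of an occupancy measure has mass at most one, so $0\le-\sum_xq(x,h)\ln q(x,h)\le\ln(SA+1)$. Hence
$$\psi(u)-\psi(q_1)\le8H(1+\ln H)\ln(SA+1).$$
The loss of $q_k$ is $\mathbb E_kY_k$. Since $(w_h\bar c_k)^2\le8\bar c_k$, the second-order term of episode $k$ is at most
$$\frac12\sum_{x,h}\frac hH\,q_k(x,h)\,\bar c_k(x)=\frac12\mathbb E_k[Y_k-\bar C_k].$$
Moving this term to the left and using part 2 of Lemma 2,
$$\sum_k\mathbb E_k\Big[\bar C_k+\frac{\bar C_k^2}{8H}\Big]\le F_H([K])+8H(1+\ln H)\ln(SA+1).\tag{8}$$

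Let $\lambda=1/(8H)$. Since $\lambda\bar C_k\le1$, we have $\mathbb E_ke^{\lambda\bar C_k}\le\exp(\lambda\,\mathbb E_k[\bar C_k+\lambda\bar C_k^2])$. So with probability at least $1-\delta/2$, the sum $\sum_k\bar C_k$ exceeds the left side of (8) by at most $8H\ln(2/\delta)$. Part 1 of Lemma 2, with confidence $\delta/2$, adds at most $H\ln(2/\delta)$. Part 3 gives the regret bound. ∎

### E.2 Proof of Theorem 6

**Properties of the benchmarks.** Both $w_h$ and $\bar c_k$ are nonincreasing in $H$. Also, a minimum of a sum is at least the sum of the minima. Therefore
$$F_{H_j}((s,t])\le F_{H_i}((s,t])\le F_i(t)-F_i(s)\qquad\text{for }i\le j,\ s\le t.\tag{9}$$

Next we show that $0\le F_i(t)-F_i(t-1)\le8H_i$. For $t=1$, use the fast policy. For $t\ge2$, let $\pi$ attain $F_i(t-1)$. Then
$$(t-1)\frac{2D}{H_i}T^\pi(s_0)\le F_i(t-1)\le4D(t-1).$$
So $T^\pi(s_0)\le2H_i$, and episode $t$ adds at most $8H_i$ to the objective of $\pi$. It follows that
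$$L_j(0)=0,\qquad L_j(t)\le L_j(t-1)+M_j.\tag{10}$$

**The good event.** The adversary is oblivious, so the functions $L_j$ do not depend on the thresholds. For each $j$,
$$\Pr\Big(U_j\le\max_{t\le K}L_j(t)<U_j+5M_j\Big)\le\frac{5M_j}{W_j}=\frac\delta{2J}.$$
With probability at least $1-\delta/2$, therefore, $\sigma_j\le K$ implies $\sigma_j'\le K$ for every $j$.

An *epoch* is the set of episodes played by one copy of Algorithm 2. Given the thresholds, the epochs are deterministic. The level never decreases. There is one epoch at level $0$ and at most two at each other level. Write $j(I)$ for the level of epoch $I$, and define
$$G(t)=\sum_{\text{epochs }I}F_{H_{j(I)}}(I\cap[t]).$$
Let $\ell$ be the level of episode $K$. Apply Theorem 5 to each epoch with confidence $\delta/(4J+2)$. With probability at least $1-\delta/2$,
$$\sum_kC_k\le G(K)+2\sum_{j\le\ell}M_j\le G(K)+4M_\ell.\tag{11}$$
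We work on the intersection of these two events.

**An invariant.** We prove by induction on $t$ that
$$G(t)\le F_i(t)+2W_i\qquad\text{for all }0\le i\le J.\tag{12}$$
This is clear for $t=0$. Suppose that episode $t$ has level $j$ and that its epoch starts after episode $s<t$.

For $i\le j$, (9) gives $G(t)\le G(s)+F_i(t)-F_i(s)$. Then (12) follows from the induction hypothesis at $s$.

Now take $i=j+1,\dots,J$ in turn. The cases already proved give $G(t)\le F_i(t)+L_i(t)$. Since $\sigma_i\ge t$, we have $L_i(t-1)<U_i\le W_i$. By (10), $L_i(t)\le W_i+M_i\le2W_i$. This proves (12).

**The last increase covers the overhead.** Suppose that $\ell\ge1$, and write $\sigma=\sigma_\ell$ and $\sigma'=\sigma_\ell'$. On the good event, $\sigma'\le K$. By (10), $L_\ell(\sigma)<U_\ell+M_\ell$. Hence $\sigma<\sigma'$ and $L_\ell(\sigma)\le L_\ell(\sigma')-4M_\ell$.

The last two epochs are $(\sigma,\sigma']$ and $(\sigma',K]$, the latter possibly empty. Both have level $\ell$. By (9) and (12),
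$$G(\sigma')\le G(\sigma)-F_\ell(\sigma)+F_\ell(\sigma')\le L_\ell(\sigma)+F_\ell(\sigma')\le\min_{i<\ell}\{F_i(\sigma')+2W_i\}-4M_\ell .$$
Applying (9) to the last epoch gives $G(K)\le F_i(K)+2W_i-4M_\ell$ for every $i<\ell$.

**Conclusion.** We combine (11) with this bound for $i<\ell$, and with (12) for $i\ge\ell$. By part 3 of Lemma 2,
$$R_K\le2W_i+4M_i+5DK\min\{1,T_\star/H_i\}\qquad\text{for all }0\le i\le J.$$
Since $W_0=0$, the choice $i=0$ proves the theorem unless $\sqrt{DT_\star K/\delta}$ is smaller than both $DK$ and $DT_\star K/H$. In that case, $H^\star=\sqrt{\delta DT_\star K}$ satisfies $H<H^\star<DK\le H_J$. Choosing $i$ with $H^\star\le H_i\le2H^\star$ gives
$$R_K=\tilde O\big(H^\star/\delta+DT_\star K/H^\star\big)=\tilde O\big(\sqrt{DT_\star K/\delta}\big).\qquad∎$$

### E.3 Proof of Corollary 7

**Lower bounds.** We may assume that $K/d$ exceeds a large constant. Take $\rho=\alpha D\sqrt{dK}$ and $T=\lceil D(K/d)^{2/3}\rceil$. Dividing the bound of Theorem 1 by $\sqrt{dDTK}$ gives
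$$\alpha=\Omega\big(\min\{(K/d)^{1/6},\ (K/d)^{1/3}/\alpha\}\big),$$
so $\alpha=\Omega((K/d)^{1/6})$.

With full information, either $\rho>\sqrt{DTK}/200$, in which case $\alpha=\Omega(K^{1/3})$, or Theorem 4 applies. It gives the same inequality with $d=1$ and the additional term $\delta^{-1/2}$ in the minimum.

**Upper bounds.** Use Theorem 3 or Theorem 5 with $H=\lceil2D(K/d)^{2/3}\rceil$, and bound $\min\{1,T_\star/H\}$ by $\sqrt{T_\star/H}$. For $T_\star\ge D$, both terms of the regret are $\tilde O((K/d)^{1/6}\sqrt{dDT_\star K})$. The factor $\delta^{-1/2}$ is attained by Theorem 6 with $H=\lceil2D\rceil$. ∎

## Appendix F. Impossible Tuning Fails with High Probability

In the expert problem, the learner picks an expert $i_k$ in round $k$ and then observes all the losses $\ell_{k,i}\in[0,1]$. Chen et al. (2021b) achieve expected regret $\tilde O\big((1+\sum_k\ell_{k,i}^2)^{1/2}\big)$ against every expert $i$ simultaneously. They conjecture that such a bound cannot hold with high probability for the realized regret. This is the case already for two experts and an oblivious adversary.

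**Theorem 9.** *Let $K\ge4$, $\delta\le10^{-7}$, and $\alpha\ge1$. Suppose that for every fixed loss sequence and each $i\in\{1,2\}$, an algorithm ensures with probability at least $1-\delta$ that*
$$\sum_{k=1}^K(\ell_{k,i_k}-\ell_{k,i})\le\alpha\Big(1+\sum_{k=1}^K\ell_{k,i}^2\Big)^{1/2}.$$
*Then $\alpha=\Omega(\min\{K^{1/8},\delta^{-1/2}\})$.*

**Proof.** In Lemma 8, take $n=K$, $a=K^{-1/2}$, $b=1$, $\rho=\sqrt2\,\alpha$, and
$$\theta=\min\left\{\frac1{2\rho},\ \frac1{40\sqrt\delta\,K^{1/4}}\right\}.$$
Here $\sqrt{abn}=K^{1/4}$. If $\theta K^{1/4}<50$, then $\alpha=\Omega(K^{1/4})$ and we are done.

Otherwise, let $\ell_{k,1}=a$, $\ell_{k,2}=y_k$, and $I_k=\mathbb I\{i_k=2\}$. If all losses after round $t$ are replaced by zero, the regret against expert 1 equals $X_t$, and $\sum_k\ell_{k,1}^2\le1$. Hence condition (ii) holds.

By Lemma 8, there is a fixed sequence with $\sum_k\ell_{k,2}^2\le\sqrt K$ on which the regret against expert 2 is at least $\theta\sqrt K/10$ with probability more than $1/20>\delta$. Thus $\alpha(1+\sqrt K)^{1/2}\ge\theta\sqrt K/10$. This gives $\alpha=\Omega(\min\{K^{1/4}/\alpha,\ \delta^{-1/2}\})$, and the claim follows. ∎

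## Appendix G. Auxiliary Lemmas

We include the standard mirror descent bound in the form used above.

**Lemma 10.** *Let $\mathcal U\subset[0,\infty)^m$ be compact and convex. Let $z_1=\arg\min_{\mathcal U}\psi$ and $z_{k+1}=\arg\min_{z\in\mathcal U}\langle z,g_k\rangle+\mathcal B_\psi(z,z_k)$. Then, for every $u\in\mathcal U$,*
$$\sum_k\langle z_k-u,g_k\rangle\le\psi(u)-\psi(z_1)+\sum_k\xi_k$$
*in each of the following cases.*

- *The set $\mathcal U$ contains a positive point, $\psi(z)=\sum_i\eta_i^{-1}z_i\ln z_i$, $g_k\ge0$, and $\xi_k=\frac12\sum_i\eta_iz_{k,i}\,g_{k,i}^2$.*
- *All points of $\mathcal U$ are positive, $\psi(z)=-\eta^{-1}\sum_i\ln z_i$, $\eta z_{k,i}\,g_{k,i}\ge-1/2$, and $\xi_k=\eta\sum_iz_{k,i}^2\,g_{k,i}^2$.*

**Proof.** In both cases the iterates are positive. First-order optimality gives $\mathcal B_\psi(u,z_1)\le\psi(u)-\psi(z_1)$ and
$$\langle z_k-u,g_k\rangle\le\mathcal B_\psi(u,z_k)-\mathcal B_\psi(u,z_{k+1})+\sup_{z>0}\big\{\langle z_k-z,g_k\rangle-\mathcal B_\psi(z,z_k)\big\}.$$
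The supremum separates over coordinates.

In the first case, coordinate $i$ contributes $\eta_i^{-1}z_{k,i}(e^{-r}-1+r)$ with $r=\eta_ig_{k,i}\ge0$. We then use $e^{-r}-1+r\le r^2/2$.

In the second case, it contributes $\eta^{-1}(r-\ln(1+r))$ with $r=\eta z_{k,i}\,g_{k,i}\ge-1/2$. We then use $r-\ln(1+r)\le r^2$.

Summing over $k$ proves the lemma. ∎
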